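# The Computational Threshold for Exact Recovery of Block-Sparse Signals from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian measurements an efficient algorithm needs to recover every signal in $\mathbb R^N$ in which a fraction $\beta$ of the blocks is nonzero. We prove that, for a sufficiently large constant block length, a reweighted least squares method with spectral weight updates succeeds in polynomial time whenever $M/N>\max\{2\beta,\,3\beta(1-\beta)\}$. This improves on the ratio $4\beta(1-\beta)$ of mixed $l_2/l_1$ minimization and reaches the information-theoretic limit for $\beta\ge1/3$. For $\beta<1/3$ we prove an exactly matching lower bound for low-degree polynomials.

## 1. Introduction and Main Results

Signals whose nonzero entries come in groups occur in multiband sampling, microarray analysis, and color imaging. Let $N=md$ and divide $x\in\mathbb R^N$ into blocks $x[1],\dots,x[m]$ of length $d$. The signal is *block $k$-sparse* if at most $k$ blocks are nonzero. We observe $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ has independent $N(0,1/M)$ entries, and one draw of $\Phi$ must serve all such signals. Throughout,
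$$M=\alpha N,\qquad k=\beta m,$$
with $\alpha,\beta$ fixed and rounding ignored. Uniqueness requires $\alpha\ge2\beta$.

The usual decoder solves
$$\min_x\ \sum_{i=1}^m\|x[i]\|_2^q\quad\text{s.t.}\quad y=\Phi x.\tag{1}$$
For $q=1$, Eldar and Mishali [1] analyzed (1) through the block-RIP. Stojnic, Parvaresh, and Hassibi [2] showed that it approaches the limit $\alpha=2\beta$ when $\alpha\to1$ and $d$ is large. Stojnic's uniform threshold [3] tends to $\alpha=4\beta(1-\beta)$ as $d\to\infty$. This is the best polynomial-time guarantee known to us in this regime. For a signal chosen independently of $\Phi$, message passing does much better [4], but that guarantee is not uniform.

Han, Wang, Jing, and Zhang [5] studied the saving offered by $q<1$. Their bound concerns the global minimizer of (1), which is not known to be efficiently computable, while their experiments use iteratively reweighted least squares (IRLS). This leaves open how much of the gap between $4\beta(1-\beta)$ and $2\beta$ an efficient method can close.

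Below, "with high probability" means with probability at least $1-Ce^{-cN}$. Least squares and symmetric eigenvalue problems are treated as exact operations of polynomial cost.

**Theorem 1.** *Let $0<\beta<1/2$ and*
$$\max\{2\beta,\ 3\beta(1-\beta)\}<\alpha<1.\tag{2}$$
*There are constants $d_0,C$ and a deterministic algorithm using at most $N^C$ operations with the following property. If $m,d\ge d_0$, then with high probability, for every block $k$-sparse $x$ and every $\xi\in\mathbb R^M$, the output $\hat x$ on input $(\Phi,\Phi x+\xi)$ satisfies*
$$\|\hat x-x\|_2\le C\|\xi\|_2.$$
*In particular, all block $k$-sparse signals are recovered exactly from noiseless data.*

For the converse, let $\mathbb Q$ be the law of $(\Phi,y)$ when $y=\Phi z_0$ and $z_0\sim N(0,I_N/M)$ is independent of $\Phi$. Under $\mathbb Q$ there is almost surely no block $k$-sparse solution. A uniform decoder therefore distinguishes $\mathbb Q$ from every law in which $\Phi$ is Gaussian and such a solution exists. Let $P=\Phi^+\Phi$ be the projection onto the row space.

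**Theorem 2.** *Let $0<\beta<1/3$ and $\beta<\alpha<3\beta(1-\beta)$, and let $m\to\infty$. There is a law $\mathbb P$ of $(\Phi,y)$ under which $\Phi$ is exactly Gaussian and, with probability $1-o(1)$, $y=\Phi x$ for a block $k$-sparse $x$, such that the following holds. If $D^{11}d^2=o(m)$, then*
$$|E_{\mathbb P}F-E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}\tag{3}$$
*uniformly over polynomials $F$ of degree at most $D$ in the entries of $(\Phi,y)$, or of $(P,\Phi^+y)$.*

Thus the two thresholds coincide for all block lengths $d_0\le d\le m^{1/2-\epsilon}$, and the lower bound holds up to degree $m^{\Omega(\epsilon)}$. Theorem 2 is a statement about polynomials. Such bounds are standard evidence of computational hardness [6], but they do not prove hardness for all algorithms.

Several ideas are borrowed. The algorithm combines IRLS [7] with the energy increment of Frieze and Kannan [8], in the form suited to matrices with few large eigenvalues [9]. Regularity was used for decoding in [10]. Lemma 3 is in the spirit of Lehner's computation of free norms [11]. The lower bound uses quiet planting [12], moment matching [13], and invariant theory as in [14]. The main new step is Lemma 6, which shows that partial knowledge of the support never raises the threshold.

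Section 2 contains the lemmas and Section 3 proves the theorems. Section 4 compares the thresholds numerically, and Section 5 concludes.

## 2. Fundamental Lemmas

We use concentration on $SO(N)$: a function that is $L$-Lipschitz in the Frobenius norm deviates from its mean or median by $\epsilon$ with probability at most $Ce^{-cN\epsilon^2/L^2}$ [15].

The first lemma replaces vectors in $\mathbb R^N$ by random vectors in a Hilbert space. Membership in the row space or the kernel then becomes a relation between the first two moments.

**Lemma 3.** *Fix $L$ and $\eta>0$. If $d$ is large enough, the following holds with high probability. Take any unit vector $\psi\in\mathbb R^N$ and any partition of the blocks into at most $L$ cells, with coordinate projections $Q_l$. Divide $[0,1]$ into intervals in the same proportions, with indicators $\hat Q_l$. Then there are a real Hilbert space $\mathcal H$, an orthogonal projection $\hat P$ on $L^2([0,1];\mathcal H)$, and a unit vector $\hat\psi$ such that:*

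*(i) $|\langle\psi,\omega\psi\rangle-\langle\hat\psi,\hat\omega\hat\psi\rangle|\le\eta$ for every word $\omega$ of length at most $5$ in $P$ and the $Q_l$;*

*(ii) for every unit vector $F$ in the span of these $\hat\omega\hat\psi$, the number $|EF|^2$ is within $\eta$ of $1-\alpha$ if $\hat PF=F$, and within $\eta$ of $\alpha$ if $\hat PF=0$.*

*Here $E$ is integration over $[0,1]$ and $|\cdot|$ is the norm of $\mathcal H$.*

*Proof.* Let $\mathcal A$ be the tracial free product of $\mathcal A_1=L^\infty[0,1]$ and the two-dimensional algebra $\mathcal A_2$ generated by a projection $\hat P$ of trace $\alpha$.

We use the following theorem [16, Section 4.2]. Let $W$ be a GOE matrix, $Y$ a tuple of uniformly bounded deterministic matrices, and $q$ a fixed self-adjoint polynomial. Almost surely, in all large dimensions, the spectrum of $q(W,Y)$ lies within any prescribed distance of that of $q(w,Y)$, where $w$ is semicircular and free from $Y$.

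Realize $\Phi$ as a multiple of the off-diagonal corner of a GOE matrix of size $M+N$. The free counterpart of $\Phi^T\Phi$ has a Marchenko–Pastur law and is free from the cell projections [17]. Since $\alpha<1$, zero is isolated in its spectrum, so the range projection is a uniform limit of polynomials. Hence, for fixed $q$,
$$\lambda_{\max}\,q(P,Q)\le\lambda_{\max}\,q(\hat P,\hat Q)+\eta/4\tag{4}$$
with probability tending to one. This is uniform in the cell sizes, because the deterministic sequence is arbitrary.

Consider all $q=\sum_\omega c_\omega(\omega+\omega^*)/2$ with $\sum|c_\omega|\le1$. Concentration, a finite net of coefficients, and a union bound over $L^m$ partitions give (4), with $\eta/2$, for all these $q$ and all partitions once $d$ is large.

The vectors $(\operatorname{Re}\langle\hat\psi,\hat\omega\hat\psi\rangle)_\omega$, for unit $\hat\psi$ in finite direct sums of $L^2(\mathcal A)$, form a convex set. Its support function is $\lambda_{\max}q(\hat P,\hat Q)$. Separation gives (i), where we regard the spaces as real.

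For (ii), write $L^2(\mathcal A)=L^2(\mathcal A_i)\otimes\mathcal H_i$, where $\mathcal H_i$ is spanned by $1$ and the reduced words not beginning in $\mathcal A_i$. Let $E_i$ project onto $1\otimes\mathcal H_i$. Then $E_1$ is integration, and
$$E_1+E_2=I+\Pi,$$
where $\Pi$ projects onto the vector $1$. For unit $F$, the number $\|E_2F\|^2$ equals $\alpha$ if $\hat PF=F$ and $1-\alpha$ if $\hat PF=0$.

It remains to make $\Pi F$ small. Multiply $\hat\psi$ on the right by the $n$th power of a Haar unitary in $\mathcal A_1$. This commutes with the left action and so preserves (i). The powers tend weakly to zero, so $\Pi F\to0$ uniformly on the unit sphere of the finite-dimensional span. □

**Lemma 4.** *For each $\eta>0$ there is $R$ such that, for large $d$, the following holds with high probability. For all unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^d$, the matrix*
$$K=\mathcal J^T(P-\alpha I)\mathcal J,\qquad (\mathcal Ja)[i]=a_i\omega_i,$$
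*has at most $R$ eigenvalues of modulus greater than $\eta$.*

*Proof.* If there are $2n$ such eigenvalues, some $m\times n$ isometry $V$ has $|\operatorname{tr}V^TKV|>\eta n$. For fixed $\mathcal J,V$, this trace has mean zero and is $2\sqrt n$-Lipschitz in the rotation defining $P$. It exceeds $\eta n/2$ in modulus with probability at most $Ce^{-c\eta^2nN}$. Operator-norm nets of mesh $\eta/8$ for $\mathcal J$ and $V$ contain at most $(C/\eta)^{N+nm}$ pairs. The union bound succeeds for $n,d\ge C\eta^{-2}\log(C/\eta)$. □

From now on, write
$$\bar\beta=1-\beta,\quad v=\beta\bar\beta,\quad\gamma=1-2\beta,\quad\mu=\tfrac25(1+3\beta),\quad\kappa=\tfrac43(1-3v).$$

**Lemma 5.** *For $0<\beta\le1/3$, the following quadratic forms are positive definite:*
$$\begin{aligned}\mathcal W(p,e,u)={}&(p+2e)^2+\mu p^2+2\left(p+2\bar\beta u+\tfrac52\bar\beta e\right)^2\\&-2e^2-4\gamma eu-\left(\tfrac83-\beta-7\beta^2\right)u^2,\\[2pt]
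\mathcal M(Y,Z,X,U)={}&(Y-2\beta X)^2+\mu Y^2+2(Y+2\bar\beta Z)^2+(2-6\beta+18\beta^2)X^2\\&+\kappa\left[U^2-\mu(U-X)^2-2(Z+X/4)^2\right].\end{aligned}$$

*Proof.* Put $a=1-3\beta\ge0$ and $b=3\beta>0$. The matrix of $\mathcal W$ is
$$\begin{pmatrix}3+\mu&2+5\bar\beta&4\bar\beta\\2+5\bar\beta&2+\frac{25}2\bar\beta^2&10\bar\beta^2-2\gamma\\4\bar\beta&10\bar\beta^2-2\gamma&\frac{16}3-15v\end{pmatrix}.$$
Its leading minors of orders two and three are
$$\frac{27a^3+153a^2b+100ab^2+24b^3}{90},\qquad\frac{b\,(513a^4+129a^3b+78a^2b^2+136ab^3+24b^4)}{810}.$$

In $\mathcal M$, the coefficient of $U^2$ is positive. Minimizing the terms containing $U$ gives
$$-\frac{\kappa\mu}{1-\mu}X^2\ge-\tfrac89(1+3\beta)X^2,$$
because $1-3v\le\gamma$. With this bound, the remaining form has matrix
$$\begin{pmatrix}3+\mu&4\bar\beta&-2\beta\\4\bar\beta&\frac{16}3-8\beta&-\kappa/2\\-2\beta&-\kappa/2&\frac{17}{18}-\frac{49}6\beta+\frac{43}2\beta^2\end{pmatrix}.$$
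Its leading minors of orders two and three are $\frac8{45}(12a^2+45ab+17b^2)$ and
$$\tfrac4{405}\left[51a^5+672a^4b+ab^2(454a^2-41ab+256b^2)+128b^5\right].$$
All four minors are positive. □

We now come to the central lemma. Define the increasing bijection of $(0,1)$
$$\phi(\beta)=\begin{cases}3\beta(1-\beta),&\beta\le1/3,\\4\beta/(1+3\beta),&\beta\ge1/3,\end{cases}$$
and let $\alpha=\phi(\beta)$. Let $T$ be an event of probability $\beta$, and let $t$ be its conditional probability given a finite partition. Put
$$V=E\frac{(t-\beta)^2}{1+t},\qquad J=2(2-\alpha)E\frac t{1+t}=2(2-\alpha)\left[\frac\beta{1+\beta}-\frac V{(1+\beta)^2}\right].\tag{5}$$
Given $\tau>0$, call a weight function $w$ *admissible* in either of two cases.

- **Case 1:** $w(t)=t+\tau$, and either $\beta>1/3$ or $J\le\alpha-3\tau$.
- **Case 2:** $w(t)=\frac12(\beta+3\gamma t)$, with $\beta\le1/3$ and $J\ge\alpha-5\tau$.

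The symbol $\simeq$ denotes equality up to $O(\eta)$.

**Lemma 6.** *Given $\beta$ and $\rho>0$, there is $\tau>0$ with the following property. Suppose that $\Pr(t=1)\ge\rho$ and that $w$ is admissible. Let $g,f,h$ be random vectors in a real Hilbert space, with $L^2$ norms $O(1)$, and put*
$$u=(1-t)g/\bar\beta,\qquad s=(1_T-t)g.$$
*Assume that:*

*(a) for linear combinations $F$ of $u,f$ and $H$ of $h,\ s+\alpha f$ with bounded coefficients,*
$$|EF|^2\simeq(1-\alpha)E|F|^2,\qquad|EH|^2\simeq\alpha E|H|^2,\qquad E\langle F,H\rangle\simeq0;$$

*(b) $h=w(t)g$ on $T^c$, up to $O(\eta)$ in $L^2$;*

*(c) $E[b\,\langle f+s,g\rangle]\simeq0$ for all functions $b$ of $(t,1_T)$ with $|b|\le1$.*

*Then $E|h|^2=O(\eta)$, with a constant independent of the partition.*

*Proof.* We may alter $h$ so that (b) is exact.

**Case 1.** If $\beta>1/3$, then (5) reads $J=\alpha-2(2-\alpha)V/(1+\beta)^2$, and $V\ge\rho\bar\beta^2/2$. So for small $\tau$ we always have $J\le\alpha-3\tau$.

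Let $F=\bar\beta u+\alpha f$ and $\lambda=1-(1-\alpha)t$. Then $F-1_{T^c}g=s+\alpha f$, and $F=\lambda g+\alpha(f+s)$ on $T^c$. By (a) and (c),
$$E|F|^2\simeq E1_{T^c}\lambda|g|^2,\qquad E1_{T^c}|F|^2\ge E1_{T^c}\lambda^2|g|^2-O(\eta).$$
With $S=E1_{T^c}\lambda(t+\tau)|g|^2$, subtraction gives $E1_T|F|^2\le(1-\alpha)S+O(\eta)$. Consequently
$$S\simeq E1_{T^c}\langle h,F\rangle\simeq-E1_T\langle h,F\rangle\le\tfrac{1-\alpha}2E1_T|h|^2+\tfrac12S+O(\eta).\tag{6}$$

Define $b=2-\alpha$ on $T$, and $1/b=1+\lambda/((2-\alpha)(t+\tau))$ on $T^c$. Then (6) says that $E|h|^2/b\le E|h|^2+O(\eta)$. On $T^c$ we have $b\le(2-\alpha)t/(1+t)+2\tau$, so $Eb\le J+2\tau\le\alpha-\tau$. By Cauchy–Schwarz,
$$\alpha E|h|^2\simeq|Eh|^2\le Eb\cdot E\frac{|h|^2}b\le(\alpha-\tau)E|h|^2+O(\eta),$$
which proves the claim.

**Case 2.** Here $\alpha=3v$. Subscripts $1$ and $0$ denote conditioning on $T$ and $T^c$, and $\Delta=E_1-E_0$. Thus
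$$\operatorname{Var}F=\beta\operatorname{Var}_1F+\bar\beta\operatorname{Var}_0F+v|\Delta F|^2.\tag{7}$$
Put $\chi=1_T-\beta$ and $e=1_{T^c}(t-\beta)g/\bar\beta$, so that $s=\chi u-e$. Define
$$p=f-\gamma u+2s,\qquad q=p+2e=f+(2\cdot1_T-1)u,\qquad r=f+s+(1-\alpha)u+h.$$
On $T^c$ we have $h=\beta(2-3\beta)u+\frac12(3-5\beta)e$, and hence
$$r=p+2\bar\beta u+\tfrac52\bar\beta e\quad\text{on }T^c.\tag{8}$$
Finally, set
$$X=\frac{Ee}v,\qquad Y=\Delta p,\qquad Z=\frac{\Delta(r-p)}{2\bar\beta},\qquad U=\Delta u+\frac{3E(f+\gamma u)}{2(1-\alpha)}.$$

*Step 1: the variances of $p$ and $r$.* For $F,H$ as in (a),
$$\operatorname{Var}(F+H)\simeq\frac{|(1-\alpha)EH-\alpha EF|^2}{\alpha(1-\alpha)}.$$
For $p$, take $F=(1-2\alpha)f-\gamma u$ and $H=2(s+\alpha f)$. Since $Es=v(\Delta u-X)$, the vector in the numerator is $2v(1-\alpha)(U-X)$.

For $r$, take $F=(1-\alpha)(f+u)$ and $H=s+\alpha f+h$. The vector is now $(1-\alpha)E[r-p-2\cdot1_{T^c}(u+e)]$, which equals $2v(1-\alpha)(Z+X/4)$ by (8). Therefore
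$$\operatorname{Var}p\simeq v\kappa|U-X|^2,\qquad\operatorname{Var}r\simeq v\kappa|Z+X/4|^2.\tag{9}$$

*Step 2: the variance of $q$.* We claim that
$$\operatorname{Var}q+\tfrac43\left[\beta(1-3\beta)\operatorname{Var}_1u-\bar\beta(2-3\beta)\operatorname{Var}_0u\right]+v\kappa|U|^2\simeq2\gamma E\langle e,u\rangle+2E|e|^2.\tag{10}$$
The left side consists of second moments minus
$$|Eq|^2+\tfrac43\left[\beta(1-3\beta)|E_1u|^2-\bar\beta(2-3\beta)|E_0u|^2\right]-v\kappa|U|^2.$$
Substitute $Eq=E(f-\gamma u)+2v\Delta u$, $E_1u=Eu+\bar\beta\Delta u$, and $E_0u=Eu-\beta\Delta u$. All terms containing $\Delta u$ cancel, leaving
$$|E(f-\gamma u)|^2-\tfrac83(1-\alpha)|Eu|^2-\tfrac\alpha{1-\alpha}|E(f+\gamma u)|^2.$$
By (a), this is $\simeq E[(1-2\alpha)|f|^2-2\gamma\langle f,u\rangle-(\frac53-2\alpha)|u|^2]$. So the left side of (10) is
$$\simeq2E\left[\alpha|f|^2+2\langle f,\chi u\rangle+|\chi u|^2+\gamma\langle\chi u,u\rangle\right].$$
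Now use $\chi u=s+e$. Conditions (a) and (c) give
$$\alpha E|f|^2\simeq E|s|^2,\qquad E\langle f,s+e\rangle\simeq-E\langle s,s+e\rangle,\qquad E\langle s,u\rangle\simeq0.$$
The last relation follows by subtracting $E\langle s+\alpha f,u\rangle\simeq0$ from $\alpha E\langle s+f,u\rangle\simeq0$. Substitution proves (10).

*Step 3: the role of the partition.* Let $\pi$ be the probability measure with density
$$\frac1\beta\left(1_{T^c}\frac t{1-t}+1_{\{t=1\}}\right),$$
and let $\pi_0$ be the conditional law on $T^c$. Since $u=0$ on $\{t=1\}$,
$$X=E_\pi u-E_0u,\qquad E\langle e,u\rangle=v\left(E_\pi|u|^2-E_0|u|^2\right).$$
We also have $E\langle e,u\rangle=\bar\beta\operatorname{Cov}_0(e,u)+v\langle X,E_0u\rangle$. Eliminating $\langle X,E_0u\rangle$ gives
$$E\langle e,u\rangle=2\bar\beta\operatorname{Cov}_0(e,u)+v\left(\operatorname{Var}_0u-\operatorname{Var}_\pi u-|X|^2\right).\tag{11}$$

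The signed measure $v(\pi-\pi_0)$ has density $(t-\beta)/(1+t)$ with respect to $\bar\beta\pi_0+2\beta\pi$. The square of this density has integral $V$. Center $u$ under the latter measure and apply Cauchy–Schwarz:
$$v^2|X|^2\le V\left(\bar\beta\operatorname{Var}_0u+2\beta\operatorname{Var}_\pi u+\frac{2v}{1+\beta}|X|^2\right).$$
By (5), the hypothesis $J\ge\alpha-5\tau$ gives
$$V\le\frac{\beta(1+\beta)(1-3\beta)^2}{2(2-\alpha)}+C\tau.$$
Put $\Sigma=\operatorname{Var}_0u+\operatorname{Var}_\pi u+|X|^2$. Using $\bar\beta(2-\alpha)-(1-3\beta)^2=(1+\beta)(1-3\beta^2)$, we obtain
$$v|X|^2\le\frac{(1-3\beta)^2}{2(1-3\beta^2)}\left(\bar\beta\operatorname{Var}_0u+2\beta\operatorname{Var}_\pi u\right)+C\tau\Sigma.$$
Since $9\beta(1-3\beta)\le1-3\beta^2$, it follows that
$$18\beta^2v|X|^2\le\beta(1-3\beta)\left(\bar\beta\operatorname{Var}_0u+2\beta\operatorname{Var}_\pi u\right)+C\tau\Sigma.\tag{12}$$
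Here $C$ depends only on $\beta$.

*Step 4: summation.* Add (10), (12), and the two relations (9) with weights $\mu$ and $2$. Substitute (7), (8), and (11), together with
$$\Delta q=Y-2\beta X,\qquad\Delta r=Y+2\bar\beta Z,\qquad E|e|^2=\bar\beta\operatorname{Var}_0e+v\beta|X|^2.$$
Reading products in Lemma 5 as inner products, we get
$$\begin{aligned}&\bar\beta\,E_0\mathcal W(p-E_0p,\ e-E_0e,\ u-E_0u)+v\,\mathcal M(Y,Z,X,U)\\&\qquad+2\beta(1-4\beta+5\beta^2)\operatorname{Var}_\pi u\ \le\ C\tau\Sigma+O(\eta).\end{aligned}$$
We have dropped the variances conditional on $T$, whose coefficients are nonnegative.

For small $\tau$, Lemma 5 yields $\Sigma+\operatorname{Var}_0e=O(\eta)$. Now $u$ vanishes on a set of $\pi$-measure at least $\rho$, so $|E_\pi u|^2=O(\eta)$. Since $E_0u=E_\pi u-X$ and $E_0e=\beta X$, we conclude that $E1_{T^c}|h|^2=O(\eta)$. Finally, (a) gives
$$\sqrt\alpha\,\|h\|_{L^2}\le|Eh|+O(\sqrt\eta)\le\sqrt\beta\,\|h\|_{L^2}+O(\sqrt\eta),$$
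and $\alpha>\beta$. □

The last two lemmas serve the lower bound.

**Lemma 7.** *Let $Mr$ be chi-squared with at least $cM$ degrees of freedom. Every polynomial $F$ of degree $D=o(M)$ satisfies $\|F'(r)\|_{L^2}\le C\sqrt{MD}\,\|F(r)\|_{L^2}$.*

*Proof.* Let $a$ be half the number of degrees of freedom. The Laguerre polynomials in $Mr/2$ satisfy $L_n'=-\sum_{j<n}L_j$ and $\|L_{n-1}\|^2/\|L_n\|^2=n/(a+n-1)$. The shift $S:L_n\mapsto L_{n-1}$ therefore has norm at most $\sqrt{D/a}\le1/2$. Differentiation in $r$ equals $-\frac M2\sum_{j\ge1}S^j$. □

For a set $T$ of $k$ blocks, let $Q_T$ be its coordinate projection and put $\bar Q_T=(Q_T-\beta I)/\sqrt{vN}$. For a pairing $\pi$ of $\{1,\dots,2p\}$, let $\bar Q_T^\pi$ be the tensor that places $\bar Q_T$ on every pair. Let $\Pi_0$ project onto traceless tensors.

**Lemma 8.** *Let $p^2=o(N)$. Every traceless tensor of order $2p$ fixed by the stabilizer of $Q_T$ in $O(N)$ has the form $A_T=\Pi_0\sum_\pi c_\pi\bar Q_T^\pi$. With these coefficients fixed and $T$ uniformly random,*
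$$\|E_TA_T\|^2\le2\,(Cp^3/m)^{p/2}\|A_T\|^2.$$

*Proof.* By the first fundamental theorem of invariant theory [18], the invariant tensors are spanned by pairings in which each pair carries either $I/\sqrt N$ or $\bar Q_T$. These two matrices are orthonormal and have operator norm at most $(vN)^{-1/2}$.

The inner product of two such tensors is a product of traces over the loops formed by the two pairings. A loop with $2l$ factors contributes at most $N(vN)^{-l}$ in modulus. With $\epsilon=4/(v^2N)$, each off-diagonal absolute row sum of the Gram matrix is therefore at most
$$\sum_{\pi'\ne\pi}\epsilon^{\,p-\mathrm{loops}(\pi,\pi')}=\prod_{j<p}(1+2j\epsilon)-1\le\tfrac12.$$
So the squared coefficients of $A_T$ sum to at most $2\|A_T\|^2$. Applying $\Pi_0$ removes all terms with an identity factor and gives the stated form. There are at most $(2p)^p$ pairings, so
$$\|E_TA_T\|^2\le2(2p)^p\|A_T\|^2\,E_{T,T'}\langle\bar Q_T,\bar Q_{T'}\rangle^p.$$
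Here $\langle\bar Q_T,\bar Q_{T'}\rangle=(|T\cap T'|-\beta^2m)/(vm)$. Hoeffding's inequality for sampling without replacement bounds its $p$th moment by $(Cp/m)^{p/2}$. □

## 3. Proofs of Theorems

We first construct a short list containing an approximation of the signal. Norms of vectors are Euclidean.

**Proposition 9.** *Let $\phi(\beta_0)<\alpha<1$ and $\varepsilon>0$. For large $m,d$, with high probability, one can compute from any $y$ in polynomial time a list with the following property. For every block $\beta_0m$-sparse $x$, some $z$ in the list satisfies*
$$\|z-x\|\le\varepsilon\|x\|+C_\varepsilon\|y-\Phi x\|.$$

*Proof.* In this proof $\beta=\phi^{-1}(\alpha)>\beta_0$. Fix a set $S$ of $(\beta-\beta_0)m$ blocks, and take $\tau$ from Lemma 6 with $\rho=(\beta-\beta_0)/2$. Choose $\eta$ small, take $R$ from Lemma 4, put $\delta=\eta/\sqrt R$, and then choose $\Lambda$ large. Constants written $c$, $C$, or $O(\cdot)$ do not depend on $\eta$. We may assume that $\|\Phi^+\|\le C$.

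The algorithm explores a tree of constant depth. A node is a partition of the blocks together with a guess of the number of support blocks in each cell. The initial partition is $\{S,S^c\}$, and all guesses are tried. Let $t_i$ be the guessed density in the cell of block $i$. Each node performs the following steps.

*Step 1.* Compute $J$ from (5). Use $w(t)=\frac12(\beta+3\gamma t)$ if $\beta\le1/3$ and $J>\alpha-4\tau$, and $w(t)=t+\tau$ otherwise. Set $H=H_0=\{i:t_i>1-\eta\}$.

*Step 2.* Solve the weighted least squares problem
$$\min_z\ \sum_{i\notin H}\frac{1-t_i}{w(t_i)}\|z[i]\|^2\quad\text{s.t.}\quad\Phi z=y.\tag{13}$$
Put $g[i]=z[i]/w(t_i)$ off $H$ and $g[i]=0$ on $H$. Let $H'=\{i:\|g[i]\|^2>\Lambda\|z\|^2/m\}$. If $\|g_{H'}\|>\delta\|z\|$, add $H'$ to $H$ and repeat this step. Otherwise add $z$ to the list.

*Step 3.* Form $K$ as in Lemma 4 from the directions of the $g[i]$, chosen arbitrarily where $g[i]=0$. For each member $\zeta$ of an orthonormal eigenbasis whose eigenvalue exceeds $\eta$ in modulus, put
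$$b_i=m\,\zeta_i\,1_{\{i\notin H'\}}\|g[i]\|/\|z\|.$$
Replace $b_i$ by zero if $|b_i|>4\Lambda/\delta$, and round it to a multiple of $\delta/4$. Refine the partition by the resulting values. These refinements, with all guesses, are the children of the node.

We also put $0$ in the list. With $\xi=y-\Phi x$, this handles the case $\|\Phi^+\xi\|>\eta\|x\|$. It also handles $y=0$, since $\Phi$ is bounded below on block $\beta_0m$-sparse vectors (see (14) below). Assume that neither case occurs. Choose a set $T$ of $\beta m$ blocks containing $S$ and the support of $x$, and follow the nodes whose guesses are correct for $T$.

*The set $H\setminus H_0$ is small.* The minimum in (13) starts below $C\|\Phi^+y\|^2$. Each repetition lowers it by at least
$$c\eta\delta^2\|z\|^2\ge c\eta\delta^2\|\Phi^+y\|^2$$
and adds at most $Cm/\Lambda$ blocks. So $|H\setminus H_0|\le\eta m$ for large $\Lambda$.

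*Some node at bounded depth is regular.* Put $a_i=(1_T(i)-t_i)\|g[i]\|$. Call the node *regular* if $|\langle\zeta,a\rangle|\le2\delta\|z\|$ for all eigenvectors used in Step 3.

If it is not regular, some $b$ satisfies
$$\Big|\frac1m\sum_ib_i(1_T(i)-t_i)\Big|>\delta,\qquad\frac1m\sum_ib_i^2\le\Lambda.$$
Truncation and rounding each cost at most $\delta/4$. The rounded $b$ is constant on the new cells and bounded by $5\Lambda/\delta$. Since $t$ is the conditional expectation of $1_T$, refinement increases $\frac1m\sum t_i^2$ by at least $\delta^4/(100\Lambda^2)$. This quantity never exceeds one. So a regular node occurs at constant depth, with at most a constant number $L$ of cells. The tree up to this depth has polynomial size.

*A regular node approximates $x$.* Normalize so that $\|z\|+\|x\|=1$. Let $T'=T\cup H$, and let $t'$ equal $1$ on $H$ and $t$ elsewhere. Define
$$u=(1-t')g/\bar\beta,\quad s=(1_{T'}-t')g,\quad f=-Ps/\alpha,\quad h=z-x-\Phi^+\xi.$$
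Optimality in (13) places $u$ in the row space, which also contains $f$. The vectors $h$ and $s+\alpha f$ lie in the kernel. Off $T'$, we have $h=w(t')g$ up to norm $\eta$.

Moreover $s=\mathcal Ja$ and $f+s=-(P-\alpha I)s/\alpha$. Regularity therefore gives
$$\sum_i|\langle(f+s)[i],g[i]\rangle|\le\alpha^{-1}\|g\|\,\|Ka\|\le C(\eta+\delta\sqrt R)=O(\eta).$$

Apply Lemma 3 to the normalized vector $\psi=u+h$ and to the partition refined by $T$ and $H$. All the vectors above arise from $\psi$ by polynomials in $P$ and the cell projections, with coefficients $O(1/\eta)$. Define their counterparts on $[0,1]$ by the same formulas. Choose the accuracy in Lemma 3 small enough in terms of $\eta$ and $L$. Part (i) then transfers the norm bounds, the relation between $u$ and $g$, and conditions (b) and (c) of Lemma 6. Part (ii) gives condition (a).

It remains to make $t'$ an exact conditional probability. Adjoin to $[0,1]$ a second copy of $H\setminus H_0$, carrying the old values of $t$ and $1_T$. Then adjoin a piece of measure $O(\eta)$ on which $t'=1_{T'}$ is identically $0$ or identically $1$, so that $T'$ has proportion exactly $\beta$. Extend all vectors by zero and normalize the measure.

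These changes alter $J$ and all the relations by $O(\eta)$. Thus $w$ is admissible, and $\Pr(t'=1)\ge\rho$ because $S\subset T$. Lemma 6 gives $\|h\|^2=O(\eta)$. Hence $\|z-x\|\le C\sqrt\eta\,(\|z\|+\|x\|)$, which suffices for small $\eta$. □

*Proof of Theorem 1.* Since $\phi(\beta)\le2\beta$ for $\beta\ge1/3$, condition (2) lets us choose $\beta_0>\beta$ with $\max\{2\beta_0,\phi(\beta_0)\}<\alpha$. Put $\ell=(\beta_0-\beta)m$.

For any fixed $\beta'<\alpha$ and large $d$, the Gaussian singular value bounds [19] and a union bound over $2^m$ supports give, with high probability,
$$c\|z\|\le\|\Phi z\|\le3\|z\|\quad\text{for all block }\beta'm\text{-sparse }z.\tag{14}$$
We use this with $\beta'=2\beta_0$.

The algorithm maintains a set $S_n$ of at most $k$ blocks, starting from $S_0=\emptyset$. Let $x^n$ be the least squares fit to $y$ on $S_n$, and let $y^n=y-\Phi x^n$. Fix $\theta$ with $3\theta(1+\sqrt{k/\ell})\le1/4$.

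Apply Proposition 9 to $y^n$. For each $z$ in the list, keep the $k$ largest blocks of $x^n+z$, and let $\tilde x$ be the resulting vector with the smallest residual. Let $S_{n+1}$ consist of the blocks of $\tilde x$ with norm greater than $\theta\|y^n\|/\sqrt\ell$.

Suppose that $S_n$ has at most $\ell$ blocks outside the support of $x$, and that $\|y^n\|>C_1\|\xi\|$. Then $x-x^n$ is block $\beta_0m$-sparse. Keeping the $k$ largest blocks at most doubles the distance to $x$. So Proposition 9 and (14) give
$$\|\tilde x-x\|\le C\varepsilon\|y^n\|+C'_\varepsilon\|\xi\|\le\theta\|y^n\|,$$
if $\varepsilon$ is chosen small and then $C_1$ large. At most $\ell$ blocks outside the support survive the thresholding, so the hypothesis on $S_n$ persists. Also
$$\|y^{n+1}\|\le3\theta\big(1+\sqrt{k/\ell}\,\big)\|y^n\|+\|\xi\|\le\tfrac12\|y^n\|.$$

At each such iteration, (14) gives $\|y^n\|/6\le\|x_{S_n^c}\|\le C\|y^n\|$. Some block of $x$ therefore has norm between $\|y^n\|/(6\sqrt k)$ and $C\|y^n\|$. Because the residual halves, each block can play this role only $O(\log(2k))$ times.

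Thus $\|y^n\|\le C_1\|\xi\|$ for some $n=O(k\log(2k))$. Run this many iterations and output the iterate with the smallest residual. By (14), its error is at most $C\|\xi\|$. □

*Proof of Theorem 2.* We construct a law of $(P,z)$ with $z$ in the range of $P$. We then draw $\Phi$ from its Gaussian conditional law given $P$ and set $y=\Phi z$, so that $z=\Phi^+y$.

By rotational invariance, the conditional expectation given $(P,z)$ of a polynomial of degree $D$ in $(\Phi,y)$ is a polynomial of degree at most $2D$ in $(P,z)$. Conditioning does not increase variance. It therefore suffices to treat polynomials in $(P,z)$.

*The planted law.* Choose a uniformly random set $T$ of $k$ blocks, and let $\Gamma=PQ_TP$ act on the range of $P$. Its empirical spectral distribution converges in probability to Wachter's law $\nu$ [20]. As $\alpha+\beta<1$, this law consists of an atom $1-\beta/\alpha$ at zero and a positive density between
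$$\lambda_\pm=\alpha+\beta-2\alpha\beta\pm2\sqrt{\alpha(1-\alpha)v}.$$
It has mean $\beta$ and variance $\alpha v$, and therefore
$$\int(\lambda-\lambda_-)(\lambda_+-\lambda)\,d\nu=\alpha(3v-\alpha)>0.\tag{15}$$
Together with the positive variance, this places $\mathbf m=\int(1,\lambda,\lambda^2)\,d\nu$ in the interior of the cone generated by the vectors $(1,\lambda,\lambda^2)$ with $\lambda\in[\lambda_-,\lambda_+]$.

Let $I_0=\{0\}$ and divide $(0,1]$ into intervals $I_1,\dots,I_n$ of positive $\nu$-mass. Let $\mathbf m_j$ be the moment vector of $\nu$ conditioned on $I_j$. If the intervals divide $[\lambda_-,\lambda_+]$ finely enough, then $\mathbf m_1,\dots,\mathbf m_n$ span $\mathbb R^3$ and $\mathbf m=\sum_{j\ge1}c_j\mathbf m_j$ with all $c_j>0$. Put $c_0=0$ and $a_j^*=(c_j-\nu(I_j))/\nu(I_0)$. Then $a_0^*=-1$ and $\sum_ja_j^*\mathbf m_j=0$.

Draw $(P,z)$ from $\mathbb Q$ and write $z=\sum_j\sqrt{r_j}\,e_j$, where $e_j$ is a unit vector in the spectral subspace of $\Gamma$ for $I_j$. Given $P$ and the $e_j$, the variables $Mr_j$ are independent and chi-squared. In probability,
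$$r_j\to\nu(I_j),\qquad\hat{\mathbf m}_j:=(1,\ e_j^T\Gamma e_j,\ e_j^T\Gamma^2e_j)\to\mathbf m_j.$$
Let $a$ be the vector nearest to $a^*$ with $a_0=-1$ and $\sum_ja_j\hat{\mathbf m}_j=0$. With probability $1-o(1)$:

- all the spectral subspaces have dimension at least $cM$;
- $a$ exists and $\|a\|_1\le C$;
- $r_0\le1$ and $r+r_0a\ge0$.

On this event replace $r$ by $r+r_0a$, and otherwise leave it unchanged. Call the resulting law $\mathbb P_T$, and let $\mathbb P=E_T\mathbb P_T$.

The law of $P$ is unchanged, so $\Phi$ is exactly Gaussian. On the event above, the new $z$ lies in the range of $\Gamma$, which is the range of $PQ_T$. Hence $y=\Phi x$ with $x$ supported on $T$. The numbers $z^T\Gamma^jz$ for $j=0,1,2$ are unchanged.

*The low-degree bound.* Let $\mathcal V\subset L^2(\mathbb Q)$ be the space of polynomials of degree at most $D$ in $(P,z)$. Let $L_T\in\mathcal V$ represent the functional $E_{\mathbb P_T}-E_{\mathbb Q}$. We must show that $\|E_TL_T\|\to0$.

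The group $O(N)$ acts isometrically on $\mathcal V$. Decompose $\mathcal V$ orthogonally into irreducible representations. Each embeds isometrically and equivariantly into the traceless tensors of some order at most $2D$ [18]. The stabilizer of $Q_T$ fixes $L_T$ and contains $-I$, so only even orders occur. Let $L_T^{(p)}$ be the sum of the components of order $2p$. The construction commutes with permutations of the blocks, so Lemma 8 gives
$$\|E_TL_T^{(p)}\|^2\le2(Cp^3/m)^{p/2}\|L_T^{(p)}\|^2.\tag{16}$$

Lemma 8 also shows that $L_T^{(p)}$ is an $O(N)$-invariant polynomial in $(P,z,Q_T)$ of degree at most $p$ in $Q_T$. By [18], it is a polynomial in the quantities $\operatorname{tr}\Gamma^j$ and $z^T\Gamma^jz$, where the exponents $j$ in each monomial sum to at most $p$.

Along the line $r+\theta a$, only the factors $z^T\Gamma^jz$ with $j\ge3$ change, and they change linearly. So $L_T^{(p)}$ has degree at most $p/3$ in $\theta$. In particular, $L_T^{(p)}=0$ for $p<3$. Taylor's formula and Lemma 7, applied conditionally on $P$ and the $e_j$, yield
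$$\|L_T^{(p)}\|^2=(E_{\mathbb P_T}-E_{\mathbb Q})L_T^{(p)}\le\sum_{1\le i\le p/3}\frac{(C\sqrt{MD})^i}{i!}\,\|L_T^{(p)}\|.$$
Thus $\|L_T^{(p)}\|^2\le4(CND)^{p/3}$. Combining this with (16) and $N=md$,
$$\|E_TL_T\|^2\le8\sum_{p=3}^D\left(\frac{CD^{11}d^2}m\right)^{p/6}\longrightarrow0.$$
This proves (3). □

*Remark 10.* Equation (15) explains the curve $\alpha=3\beta(1-\beta)$. Below it, a sparse signal can imitate a dense one in every statistic $z^T\Gamma^jz$ of degree at most two in the unknown support. Above it, Lemma 6 shows that a statistic of degree at most two always reveals more of the support, until weighted least squares approximates the signal. Lemma 4 allows that information to be found spectrally.

## 4. Numerical Comparison

The table evaluates the three measurement ratios for long blocks. Its entries come from the formulas, not from simulations.

| Sparsity $\beta$ | Uniqueness, $2\beta$ | Threshold (2) | Mixed $l_2/l_1$, $4\beta(1-\beta)$ |
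|---|---|---|---|
| 0.05 | 0.100 | 0.143 | 0.190 |
| 0.10 | 0.200 | 0.270 | 0.360 |
| 0.20 | 0.400 | 0.480 | 0.640 |
| 1/3 | 0.667 | 0.667 | 0.889 |
| 0.40 | 0.800 | 0.800 | 0.960 |

For every $\beta\le1/3$, the saving over the convex program is exactly one quarter of the measurements.

## 5. Conclusion

For large constant block length, all block-sparse signals can be recovered from Gaussian measurements exactly, stably, and in polynomial time above the ratio $\max\{2\beta,3\beta(1-\beta)\}$. For $\beta\ge1/3$ no decoder can do better. For $\beta<1/3$ the ratio is matched exactly by a low-degree lower bound.

The block length $d_0$ and the exponent of the running time are large, and our bounds on them grow as $\alpha$ approaches the threshold. Finding a practical algorithm with the same threshold remains open, as does deriving the lower bound from a standard hardness assumption.
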